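\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\DN}{\mathcal D_N}
\newcommand{\Atri}{\mathcal A_{\triangle}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}

\title{Anchored Sierpi\'nski--Knopp Distances and Near-Optimal Linearizations\\
of the 2-Wasserstein Distance between Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well the 2-Wasserstein distance $W_2$ between persistence diagrams with at most $N$ points can be approximated by a \emph{linearization}. In a linearization, each diagram is laid out on a common index space, mass splitting being allowed, and two diagrams are coupled index by index. For any reference diagram $Z$ with at most $N$ points, we construct a linearization whose coupling cost $W_T$ satisfies
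\[
W_2(X,Y)^2\le W_T(X,Y)^2\le C\log N\cdot W_2(X,Y)\,\bigl(W_2(X,Z)+W_2(Y,Z)\bigr),
\]
together with a Hilbertian metric obeying the same bounds. This square-root modulus of continuity is optimal. The construction sorts mass along a separate randomized Sierpi\'nski--Knopp code around each reference point. With a random reference, it couples any two diagrams within a prescribed distance $w$ at cost $O(N^{1/4}\sqrt{\log N})\,w$, with probability $0.99$. We prove that every randomized linearization with constant success probability loses a factor $\Omega(N^{1/4})$, so the exponent $1/4$ is exact. Sorting along any order chosen independently of the diagrams loses $\Omega(N^{1/2})$. As an application, we obtain an $O(\log N)$-approximate near-neighbour data structure for $W_2$. Its query cost is polynomial in $N$ and grows as an arbitrarily small fixed power of the number of stored diagrams.
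\end{abstract}

\section{Introduction}

Topological data analysis summarizes a dataset by descriptors such as the persistence diagram, a finite multiset of birth--death pairs. Ensembles of simulations produce many diagrams, each with thousands of points. Their analysis usually rests on the 2-Wasserstein distance $W_2$, which supplies both a number and a correspondence between features. However, $W_2$ requires a new assignment problem for every pair, and it is not Hilbertian.

Tchitchek and Tierny~\cite{TT} proposed to encode diagram points along the Sierpi\'nski--Knopp (SK) space-filling curve and to pair them in sorted order. This gives a Hilbertian metric $d_{\mathrm{SK}}$ and an explicit assignment of cost $W_\Gamma$, with $W_2\le W_\Gamma\le\sqrt2\,d_{\mathrm{SK}}$. They point out that this control is one-sided and that the diagrams must be normalized in advance. Their work raises a general question. \emph{If each diagram is encoded once, and correspondences are read directly from the encodings, how close to $W_2$ can the resulting cost be?}

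This paper answers the question for linearizations, up to a factor $\sqrt{\log N}$, where $N$ bounds the number of points. We consider two settings. For an ensemble whose pairwise distances differ by a factor at most $A$, the optimal loss is about $\sqrt A$. For arbitrary diagrams, at a prescribed distance scale and with shared randomness, it is about $N^{1/4}$. A single curve chosen in advance reaches neither bound. We reach both by assigning the diagram to a reference in a stable way, and then applying the SK construction around each reference point.

\subsection{Related work}

The relevant literature falls into three groups.

\smallskip\noindent\textbf{(i) Surrogates and search for transport distances:}
The sliced Wasserstein kernel~\cite{CCO} is comparable to $W_1$ within factors polynomial in $N$, and Hilbert embeddings of Wasserstein spaces face known obstructions~\cite{CB,ANN}. Space-filling curves were used to build couplings in~\cite{BJGR}. Our starting point is the observation of~\cite{TT} that a $1/2$-H\"older curve bounds $W_2^2$ by an $L^1$ distance between cumulative functions. For $W_1$, randomly shifted quadtrees give near-neighbour search with polylogarithmic approximation~\cite{IT,Flowtree}, and data-dependent hashing improves the bounds in high dimension~\cite{JWZ}. We know of no published counterpart for $W_2$. Our data structure follows the data-dependent framework of~\cite{ANNRW}.

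\smallskip\noindent\textbf{(ii) Linearized optimal transport:}
Wang et al.~\cite{LOT} represent a measure by the optimal map from a reference measure. For a uniform reference on a convex body and targets in a compact set, this representation is H\"older continuous~\cite{MDC,DM}, and a recent preprint identifies the sharp exponent as $1/3$~\cite{OneThird}. See~\cite{LM} for H\"older embeddings under moment bounds. For a discrete reference, such as a diagram, optimal assignments are discontinuous. By giving up exact optimality of the assignment, we obtain the exponent $1/2$ for every reference diagram. Moreover, our estimate involves the $W_2$ distance to the reference, and no diameter or moment of the supports. Li and Anantharam~\cite{LA} study simultaneous couplings that are nearly optimal for every pair, with positive results for concave costs in Euclidean spaces. Regularization has been used to stabilize matching algorithms, for instance in~\cite{KY}.

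\smallskip\noindent\textbf{(iii) Correlated sampling and parallel repetition:}
Our random reference uses correlated sampling~\cite{KT,AS} of a smoothed input. This is the idea behind Raz's strategy for the odd-cycle game~\cite{Raz} and the spherical cubes of~\cite{KORW}. Our lower bound uses the related link between rounding and parallel repetition~\cite{FKO}. Its analytic step is a Gaussian analogue of Rao's concentration bound~\cite{Rao}, for which we give a direct proof.

\subsection{Contributions}

All results concern diagrams with at most $N$ points.
\begin{itemize}
\item \textit{A linearization with two-sided control.} For every reference diagram, we construct a linearization and a Hilbertian metric that dominate $W_2$ and are $1/2$-H\"older on $W_2$-balls around the reference, with a factor $O(\sqrt{\log N})$ (Theorem~\ref{thm:main}). No normalization is needed. The exponent is optimal among linearizations (Proposition~\ref{prop:root}).
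\item \textit{The exact exponent for randomized linearizations.} At a prescribed scale and with constant success probability, the best approximation factor lies between $\Omega(N^{1/4})$ and $O(N^{1/4}\sqrt{\log N})$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Orders chosen independently of the diagrams lose $\Omega(N^{1/2})$ (Proposition~\ref{prop:order}).
\item \textit{Near-neighbour search for $W_2$.} For $m$ diagrams and $0<\beta\le1$, we obtain approximation $O(\beta^{-1}\log N)$ with $O(m^\beta\log m)$ expected transport computations per query (Theorem~\ref{thm:ann}).
\end{itemize}

\section{Preliminaries}

This section fixes the metric, the notion of linearization and the facts that we use about the SK curve. The letters $c,C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. Proofs are collected in Appendix~\ref{app}.

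\subsection{Metric for persistence diagrams}

Let $\mathbb H=\{(b,d)\in\R^2:b\le d\}$, let $\Delta$ be its boundary, let $\Pi$ be the orthogonal projection onto $\Delta$, and put $\delta(x)=|x-\Pi x|$. For $N\ge2$, let $\DN$ be the set of multisets of at most $N$ points of $\mathbb H\setminus\Delta$. Define
\[
c_\Delta(x,y)=\begin{cases}|x-y|^2,&x,y\notin\Delta,\\ \delta(x)^2+\delta(y)^2,&\text{otherwise,}\end{cases}
\qquad\text{so that}\quad c_\Delta(x,y)\le|x-y|^2 .
\]
A partial matching pays $|x-y|^2$ for each matched pair and $\delta(x)^2$ for each unmatched point. Its \emph{cost} is the square root of the total, and the metric $W_2(X,Y)$ is the least cost. Given an optimal matching, we can add to each diagram the projections of the unmatched points of the other. This produces \emph{padded lists} $(x_j)$ and $(y_j)$ with
\begin{equation}\label{eq:pad}
\textstyle\sum_j|x_j-y_j|^2=W_2(X,Y)^2 .
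\end{equation}

\subsection{Linearizations}

\begin{definition}
A \emph{linearization} consists of a $\sigma$-finite measure space $(\Omega,\mu)$ and maps $T_X:\Omega\to X\cup\Delta$, $X\in\DN$, such that $\mu(T_X=x)$ is the multiplicity of $x$ for every $x\in X$. Its cost is given by
\[
W_T(X,Y)^2=\int_\Omega c_\Delta(T_X,T_Y)\,d\mu .
\]
In a \emph{randomized} linearization, the maps also depend on a random seed shared by all diagrams. They are assumed jointly measurable in the seed, the diagram and the index.
\end{definition}

The pair $(T_X,T_Y)$ defines a fractional partial matching. The bipartite matching polytope is integral, so there is a partial matching on its support with cost at most $W_T(X,Y)$. In particular,
\begin{equation}\label{eq:dom}
W_2\le W_T .
\end{equation}
Examples include every rule that labels the points of each diagram and pairs equal labels, and linearized optimal transport from any reference.

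\begin{definition}
A randomized linearization has \emph{gap $D$ at scale $w>0$ with confidence $q$} if $\Pr[W_T(X,Y)\le Dw]\ge q$ for all $X,Y\in\DN$ with $W_2(X,Y)\le w$. We use the same terms for any randomized matching rule, with its cost in place of $W_T$.
\end{definition}

\subsection{Sierpi\'nski--Knopp space-filling curve}

Let $\Atri=\mathbb H\cap[0,1]^2$. Repeated bisection divides $\Atri$ into $2^L$ right isosceles cells at level $L$. The SK curve $S:[0,1]\to\Atri$ maps the dyadic intervals of length $2^{-L}$ onto these cells, and it satisfies $|S(s)-S(t)|^2\le2|s-t|$; see~\cite{Sagan,Shchepin} and~\cite[Sec.~2.3]{TT}. Its first-hit selector $\iota(x)=\min S^{-1}(x)$ therefore has two properties:
\begin{align}
&|x-y|^2\le2\,|\iota(x)-\iota(y)|&&\text{for all }x,y\in\Atri,\label{eq:holder}\\
&|\iota(x)-\iota(y)|\le2^{-L}&&\text{if $x,y$ are interior to the same level-$L$ cell.}\label{eq:cell}
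\end{align}
The sides of the cells of level $2l$ lie on lines where one of $b$, $d$, $b+d$, $b-d$ is a constant in $2^{-l}\Z$.

\section{Anchored Sierpi\'nski--Knopp distance between persistence diagrams}

\subsection{Overview}

Fix a reference $Z=\{z_i\}\in\DN$, listed in lexicographic order. A diagram $X=\{x_j\}\in\DN$ is encoded in two layers.

\smallskip\noindent\textbf{(i) A regularized assignment.} The mass of $X$ is distributed among the reference points and the diagonal. The assignment is optimal up to a constant factor, and it changes little when $X$ moves.

\smallskip\noindent\textbf{(ii) A one-dimensional encoding around each site.} Each reference point sorts the mass that it receives, using a code whose size is the squared distance to that point. Mass assigned to the diagonal is sorted in the same way around random sites on $\Delta$.

\subsection{Regularized assignment to the reference}

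We use \emph{edges} $(i,j)$, $(i,*)$ and $(*,j)$, where $*$ stands for the diagonal. Their lengths are
\[
a_{ij}=|z_i-x_j|,\qquad a_{i*}=\tfrac12\delta(z_i),\qquad a_{*j}=\tfrac12\delta(x_j).
\]
A \emph{plan} is a nonnegative vector $\pi$ on the edges such that $\pi_{i*}+\sum_j\pi_{ij}=1$ for all $i$ and $\pi_{*j}+\sum_i\pi_{ij}=1$ for all $j$.

Set $\Lambda=\lceil2\log_2(N+1)\rceil$ and $\theta=1/(2^\Lambda-1)$. There are at most $N^2+2N\le1/\theta$ edges. Let $\varphi:[0,1]\to\R$ vanish at $0$, and let $\varphi'$ interpolate linearly between the values $\varphi'((2^l-1)\theta)=1+l/\Lambda$, $0\le l\le\Lambda$. Then $\varphi''(t)\ge1/(\Lambda(t+\theta))$ away from the breakpoints, so
\begin{equation}\label{eq:phi}
1\le\varphi'\le2,\qquad(\varphi'(s)-\varphi'(t))(s-t)\ge\frac{(s-t)^2}{\Lambda(\max(s,t)+\theta)} .
\end{equation}
The first layer selects a plan solving
\begin{equation}\label{eq:qp}
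\min_\pi\ \sum_e a_e^2\,\varphi(\pi_e).
\end{equation}
Our estimates hold for any minimizer. For definiteness, take the one of least Euclidean norm. After splitting each variable at the breakpoints, \eqref{eq:qp} is a convex quadratic program. For rational diagrams it can therefore be solved exactly in polynomial time~\cite{KTK}.

\subsection{One-dimensional encoding around each site}

Draw $U,U',V$ uniformly in $[0,1)$ and $\zeta$ uniformly in $(\frac14,\frac34)+[-\frac1{16},\frac1{16}]^2$, all independently, and write $\xi=(U,U',V,\zeta)$. The disc of radius $1/8$ around $\zeta$ lies in the interior of $\Atri$. For $r>0$, let $\lceil r\rceil_U$ be the least number $2^{l+U}\ge r$ with $l\in\Z$.

\smallskip\noindent\textbf{Radial code.} Put $\kappa(0)=0$ and, for $x\in\R^2\setminus\{0\}$,
\[
\kappa(x)=\rho^2\Bigl(1+\iota\bigl(\zeta+\tfrac{x}{8\rho}\bigr)\Bigr),\qquad\rho=\lceil\,|x|\,\rceil_U .
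\]

\noindent\textbf{Sites.} Sites are indexed by $\mathcal S=\{1,\dots,N\}\sqcup\Z^2$. Site $i\le|Z|$ is located at $z_i$, and the sites $i>|Z|$ are unused. Let $\tau(x)$ be the arc-length coordinate of $\Pi x$ along $\Delta$. Site $(l,l')\in\Z^2$ is the point of $\Delta$ with coordinate $2^{l+U'}(l'-V)$. An off-diagonal point $x$ has a diagonal site $s(x)=(l,l')$, defined by
\[
2^{l+U'}=\lceil\delta(x)\rceil_{U'},\qquad l'=\lfloor2^{-l-U'}\tau(x)+V\rfloor .
\]

\noindent\textbf{Signature.} Every edge has a site and an endpoint. They are $i$ and $x_j$ for the edge $(i,j)$, $i$ and $\Pi z_i$ for $(i,*)$, and $s(x_j)$ and $x_j$ for $(*,j)$. Let $\kappa_e$ be the code of the vector from the site of $e$ to its endpoint. Define
\[
H_X^\xi(s,t)=\sum_{e\text{ with site }s}\pi_e\,\one[t<\kappa_e]\quad(s\in\mathcal S,\ t>0),
\qquad d_Z(X,Y)^2=\E_\xi\,\|H_X^\xi-H_Y^\xi\|_1 ,
\]
where the norm sums over $s$ and integrates over $t$. We call $d_Z$ the \emph{anchored SK distance}.

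\smallskip\noindent\textbf{Sorting.} At each site $s$, sort the edges by decreasing code and give them consecutive intervals of lengths $\pi_e$, starting from $0$. Let $T^Z_X(\xi,s,u)$ be the endpoint of the edge whose interval contains $u>0$. Beyond the last interval, let it be a point of $\Delta$, namely the site itself when $s\in\Z^2$. Each $x_j$ receives total mass one. Hence $T^Z$ is a deterministic linearization, whose index space consists of the triples $(\xi,s,u)$.

\subsection{Two-sided control and Hilbertian geometry}

\begin{theorem}\label{thm:main}
For all $X,Y,Z\in\DN$,
\[
W_2(X,Y)^2\le W_{T^Z}(X,Y)^2\le128\,d_Z(X,Y)^2\le C\log N\cdot W_2(X,Y)\bigl(W_2(X,Z)+W_2(Y,Z)\bigr).
\]
Moreover, $W_2(X,Y)^2\le128\,\|H^\xi_X-H^\xi_Y\|_1$ for every $\xi$.
\end{theorem}

As in~\cite{TT}, an $L^1$ formula for the squared distance gives a Hilbert embedding. The functions $\Phi(X)(\xi,s,t,u)=\one[0<u<H_X^\xi(s,t)]$ satisfy $\|\Phi(X)-\Phi(Y)\|_{L^2}=d_Z(X,Y)$. Thus $d_Z$ is a Hilbertian metric, and its Gaussian kernels are positive definite.

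The \emph{aspect ratio} $A$ of an ensemble is the ratio of its largest to its smallest nonzero $W_2$ distance. If $Z$ is any member, Theorem~\ref{thm:main} gives $W_2\le W_{T^Z}\le C\sqrt{A\log N}\,W_2$ for all pairs in the ensemble. The dependence on $A$, and with it the H\"older exponent, cannot be improved.

\begin{proposition}\label{prop:root}
For every integer $A\ge2$, there is an ensemble of two-point diagrams with aspect ratio at most $A$ on which every deterministic linearization has $W_T\ge\frac1\pi\sqrt A\,W_2$ for some pair of distinct members.
\end{proposition}

\section{Optimal gap of randomized linearizations}

This section drops the assumption that a nearby reference is available. We first show that nearby diagrams can choose the same reference without seeing each other, and then that the resulting gap is nearly optimal.

\subsection{A random reference}

Perturb each point by Gaussian noise of size comparable to $w$, and erase points near the diagonal at random. Two diagrams within distance $w$ then have close noise distributions in total variation, so a shared seed usually gives them the same sample $Z$. This sample is at distance $O(\sqrt N\,w)$ from both. Matching each diagram optimally to $Z$ would only guarantee a gap $O(\sqrt N)$. Theorem~\ref{thm:main} replaces this distance by its geometric mean with $w$.

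\begin{theorem}\label{thm:upper}
For all $N\ge2$, $w>0$ and $0<\varepsilon<1$, some randomized linearization of $\DN$ has gap $C\varepsilon^{-3/4}N^{1/4}\sqrt{\log N}$ at scale $w$ with confidence $1-\varepsilon$.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
If a randomized linearization of $\DN$ has gap $D$ at some scale with confidence $q\in(0,1]$, then
\[
D\ge c\left(\frac{N}{\log(2/q)}\right)^{1/4}.
\]
\end{theorem}

The theorem places no restriction on how $T_X$ depends on $X$ or on the time needed to compute it. A stronger bound holds when the order is chosen in advance. Call a partial matching \emph{monotone} for a total order $\prec$ on $\mathbb H$ if it has no two pairs $(x,y)$, $(x',y')$ with $x\prec x'$ and $y'\prec y$.

\begin{proposition}\label{prop:order}
Let $N\ge4$, and let $\prec$ be a random total order whose law may depend on $N$ and $w$ but not on the diagrams. If a rule that returns monotone matchings has gap $D$ at scale $w$ with confidence $1/2$, then $D\ge c\sqrt N$.
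\end{proposition}

The diagrams used in both proofs fit in $\Atri$ when $w\le c/N$. Proposition~\ref{prop:order} then applies to the assignment defining $W_\Gamma$ in~\cite{TT}, for the SK curve or any randomized replacement of it.

\section{Application to near-neighbour search}

Theorem~\ref{thm:main} is most informative when the distance to the reference is comparable to a typical distance in the data. A search tree can maintain this condition by choosing a new reference at each node.

\begin{theorem}\label{thm:ann}
Let $w>0$, $0<\beta\le1$ and $D=C\beta^{-1}\log N$. Any $m\ge2$ diagrams of $\DN$ can be stored in a randomized data structure with the following property. For each fixed query $Q\in\DN$ within $W_2$ distance $w$ of a stored diagram, it returns a stored diagram within distance $Dw$ of $Q$ with probability at least $0.9$.

In expectation, the structure holds $m^{1+\beta}\log m\cdot N^{O(1)}$ numbers and a query visits $O(m^\beta\log m)$ nodes. A visit requires one evaluation of $W_2$, one solution of~\eqref{eq:qp}, and an expected $N^{O(1)}$ further real-arithmetic and dictionary operations. Preprocessing requires the pairwise distances and an expected $(mN)^{O(1)}$ steps of these kinds.
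\end{theorem}

\section{Limitations}

Our linearizations split mass. An integral matching of no larger cost can be extracted for each pair, but these matchings need not be compatible across triples. The lower bounds apply with or without splitting.

The encoding is more expensive than that of $d_{\mathrm{SK}}$. It solves one quadratic program per diagram, a signature can have order $N^2$ steps, and the bound $N$ must be known. Also, $d_Z^2$ is an expectation. A single draw of $\xi$ gives an unbiased estimate that retains the lower bound. We report no experiments and have not optimized the constants.

Theorem~\ref{thm:upper} concerns one prescribed scale, and its probability bound holds for each pair separately. We do not know whether the logarithms in Theorems~\ref{thm:main} and~\ref{thm:upper} are necessary.

\section{Conclusion}

Anchoring the SK construction at the points of a reference diagram gives a two-sided comparison with $W_2$, while keeping explicit couplings and a Hilbertian geometry. At a prescribed scale, it lowers the loss from $N^{1/2}$, which is unavoidable for an order chosen in advance, to $N^{1/4}\sqrt{\log N}$. No linearization has a smaller exponent. The same estimate yields near-neighbour search for $W_2$ with logarithmic approximation. Natural next steps are a near-linear-time encoding and a version that does not split mass.

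\appendix
\section{Proofs}\label{app}

\subsection{Codes and sites}

\begin{lemma}[Radial code and diagonal sites]\label{lem:code}
For all $x,y\in\R^2$:
\begin{enumerate}
\item[(a)] $\kappa(x)\le8|x|^2$ and $|x-y|^2\le128\,|\kappa(x)-\kappa(y)|$;
\item[(b)] $\E|\kappa(x)-\kappa(y)|\le C|x-y|\max(|x|,|y|)$.
\end{enumerate}
For all $x,y\in\mathbb H\setminus\Delta$:
\begin{enumerate}
\item[(c)] the site $s(x)$ is within $3\delta(x)$ of $x$, and $\Pr[s(x)\ne s(y)]\le3|x-y|/\max(\delta(x),\delta(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r\le\lceil r\rceil_U<2r$ and, for $0<r'\le r$,
\begin{equation}\label{eq:round}
\Pr\bigl[\lceil r\rceil_U\ne\lceil r'\rceil_U\bigr]\le\min\bigl(1,\log_2(r/r')\bigr)\le2(r-r')/r .
\end{equation}
For (a) and (b), assume $|y|\le|x|$ and $x\ne0$. Let $\rho,\rho'$ be the rounded radii of $x,y$, with $\rho'=0$ if $y=0$.

(a) The first bound follows from $\kappa(x)\le2\rho^2$. If $\rho=\rho'$, the second is~\eqref{eq:holder} after rescaling by $8\rho$. Otherwise $\rho'\le\rho/2$, so $\kappa(x)-\kappa(y)\ge\rho^2/2$, whereas $|x-y|\le3\rho/2$.

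(b) The event $\rho\ne\rho'$ has probability at most $2|x-y|/|x|$, and both codes are at most $8|x|^2$. It therefore contributes at most $16|x-y||x|$. Now fix $U$ with $\rho=\rho'$. Consider the segment from $\zeta+x/(8\rho)$ to $\zeta+y/(8\rho)$, of length $\lambda=|x-y|/(8\rho)$. The sides of the level-$2l$ cells lie on $O(2^l)$ lines, and the segment meets each line with probability $O(\lambda)$. By~\eqref{eq:cell}, the selector values at its ends differ by more than $4^{-l}$ with probability $O(2^l\lambda)$. Their expected absolute difference is thus at most $\sum_{l\ge1}4^{1-l}\,O(2^l\lambda)=O(\lambda)$. Multiplying by $\rho^2$ proves (b).

(c) Let $\rho=\lceil\delta(x)\rceil_{U'}$. The site is within $\rho<2\delta(x)$ of $\Pi x$. By~\eqref{eq:round}, the indices $l$ of $x$ and $y$ differ with probability at most $2|x-y|/\max(\delta(x),\delta(y))$. If they agree, then $\rho\ge\max(\delta(x),\delta(y))$, and the indices $l'$ differ with probability at most $|x-y|/\rho$ over $V$.
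\end{proof}

\subsection{Stability of the regularized assignment}

\begin{lemma}[Cost and support]\label{lem:support}
Every minimizer $\pi$ of~\eqref{eq:qp} satisfies $\sum_ea_e^2\pi_e\le2W_2(X,Z)^2$, and $a_e^2\le2W_2(X,Z)^2$ whenever $\pi_e>0$.
\end{lemma}

\begin{proof}
Let $M$ be the $0$--$1$ plan of an optimal matching, so that $\sum_ea_e^2M_e\le W_2(X,Z)^2$. The first claim follows from $t\le\varphi(t)\le2t$.

Let $\pi_e>0$. The second claim is clear if $M_e=1$, so assume $M_e=0$. Orient the edges as $i\to j$, $i\to*$ and $*\to j$, with a single vertex $*$. Then $\pi-M$ is a circulation. Its decomposition into cycles contains a circulation $\chi$ with entries in $\{0,\pm1\}$ such that $\chi_e=1$ and every nonzero $\chi_f$ has the sign of $\pi_f-M_f$. For small $t>0$, the vector $\pi-t\chi$ is a plan, so $\sum_fa_f^2\varphi'(\pi_f)\chi_f\le0$. Since $\chi_f=-1$ implies $M_f=1$, we get
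\[
a_e^2\le\sum_{\chi_f=1}a_f^2\varphi'(\pi_f)\le\sum_{\chi_f=-1}a_f^2\varphi'(\pi_f)\le2W_2(X,Z)^2.\qedhere
\]
\end{proof}

\paragraph{Padding.} Suppose that points $x_j\in\Delta$ are added to $X$, with the same formulas for the lengths. If $\pi_{ij}>0$ for such a $j$, remove mass $t$ from $(i,j)$ and add it to both $(i,*)$ and $(*,j)$. The objective changes by at most $t(-\delta(z_i)^2+\frac12\delta(z_i)^2)<0$. Hence the minimizers of the padded program are exactly the original minimizers, extended by $\pi_{*j}=1$.

Now fix $X,Y$, padded as in~\eqref{eq:pad}. The two programs then have the same edges and the same plans. Let $a,b$ be their lengths and $\pi,\pi'$ their minimizers. Write
\[
W=W_2(X,Y),\qquad R=W_2(X,Z)+W_2(Y,Z)\ge W,\qquad\ell_e=\max(a_e,b_e).
\]
Put $v_e=|x_j-y_j|$ for $e=(i,j)$ or $(*,j)$, and $v_{i*}=0$. Then $|a_e-b_e|\le v_e$.

\begin{lemma}[Stability]\label{lem:stable}
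We have $\sum_e\ell_e^2|\pi_e-\pi'_e|\le32\Lambda WR$ and $\sum_e\pi'_e\ell_ev_e\le8WR$.
\end{lemma}

\begin{proof}
Let $p_e=(\pi_e+\theta)\one[\pi_e>0]$, define $p'_e$ likewise, and put $\nu_e=p_e+p'_e$. At most $1/\theta$ edges have $\pi_ea_e>0$, so Lemma~\ref{lem:support} gives $\sum_ep_ea_e^2\le4W_2(X,Z)^2$. Similarly, $\sum_ep'_eb_e^2\le4W_2(Y,Z)^2$. The edges incident to a given $j$ have total $p$-weight at most $1+(N+1)\theta\le2$, and the same holds for $p'$. Using $\ell_e\le\min(a_e,b_e)+v_e$, we obtain
\begin{equation}\label{eq:moments}
\sum_e\nu_ev_e^2\le4W^2,\qquad\sum_e\nu_e\ell_e^2\le8W_2(X,Z)^2+8W_2(Y,Z)^2+8W^2\le16R^2 .
\end{equation}
Since $\pi'\le\nu$, the second claim follows by Cauchy--Schwarz.

Adding the first-order optimality conditions of the two programs gives
\[
\sum_e\bigl(a_e^2\varphi'(\pi_e)-b_e^2\varphi'(\pi'_e)\bigr)(\pi_e-\pi'_e)\le0 .
\]
The first factor equals $\ell_e^2(\varphi'(\pi_e)-\varphi'(\pi'_e))$ plus a remainder. The remainder is $(a_e^2-b_e^2)\varphi'(\pi'_e)$ if $a_e\ge b_e$, and $(a_e^2-b_e^2)\varphi'(\pi_e)$ otherwise. Its absolute value is at most $4\ell_ev_e$. Define
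\[
I=\sum_{e:\,\nu_e>0}\ell_e^2\,\frac{(\pi_e-\pi'_e)^2}{\nu_e}.
\]
When $\pi_e\ne\pi'_e$, we have $\nu_e\ge\max(\pi_e,\pi'_e)+\theta$. Thus~\eqref{eq:phi}, Cauchy--Schwarz and~\eqref{eq:moments} give
\[
I/\Lambda\le4\sum_e\ell_ev_e|\pi_e-\pi'_e|\le8W\sqrt I .
\]
Hence $\sqrt I\le8\Lambda W$. A last application of Cauchy--Schwarz gives $\sum_e\ell_e^2|\pi_e-\pi'_e|\le4R\sqrt I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} Fix $\xi$ and a site $s$. Let $K_X(u)$ be the code of the edge whose interval contains $u$, and $0$ beyond the last interval. By Lemma~\ref{lem:code}(a),
\[
c_\Delta\bigl(T_X^Z(\xi,s,u),T_Y^Z(\xi,s,u)\bigr)\le128\,|K_X(u)-K_Y(u)| .
\]
This also holds beyond the last interval. Indeed, at a diagonal site the value there is the site itself, which has code $0$. At a reference site, both lists have the same total length.

The regions $\{(t,u):t<K_X(u)\}$ and $\{(t,u):u<H_X^\xi(s,t)\}$ of $(0,\infty)^2$ agree up to a null set. Therefore $\int|K_X-K_Y|\,du=\int|H_X^\xi(s,t)-H_Y^\xi(s,t)|\,dt$. For fixed $\xi$, the maps $T^Z_X(\xi,\cdot,\cdot)$ already form a linearization. Summing over $s$ and using~\eqref{eq:dom} proves the last assertion of the theorem. Averaging over $\xi$ proves the first two inequalities.

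\emph{Upper bound.} Use the padded lists. Write $H_X^\xi=\sum_e\pi_eh_e$, where $h_e$ is the indicator of $\{\text{site of }e\}\times(0,\kappa_e)$. For $e=(*,j)$ with $x_j\in\Delta$, take $h_e=0$. Similarly, write $H_Y^\xi=\sum_e\pi'_eh'_e$. Every endpoint is within $6a_e$ of its site, so
\begin{equation}\label{eq:size}
\|h_e\|_1\le288\,a_e^2 .
\end{equation}
We claim that $\E\|h_e-h'_e\|_1\le C\ell_ev_e$.
\begin{itemize}
\item For $e=(i,*)$, we have $h_e=h'_e$. For $e=(i,j)$, the claim is Lemma~\ref{lem:code}(b).
\item For $e=(*,j)$ with $x_j$ or $y_j$ on $\Delta$, we have $\ell_e\le v_e$, and~\eqref{eq:size} suffices.
\item For the other edges $(*,j)$, the two sites differ with probability at most $Cv_e/\ell_e$ by Lemma~\ref{lem:code}(c). In that case the norm is at most $C\ell_e^2$. If the sites agree, Lemma~\ref{lem:code}(b) applies, since $\kappa$ is independent of $(U',V)$.
\end{itemize}
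By Lemma~\ref{lem:stable},
\[
d_Z(X,Y)^2\le288\sum_e\ell_e^2|\pi_e-\pi'_e|+C\sum_e\pi'_e\ell_ev_e\le C\Lambda WR .\qedhere
\]
\end{proof}

\subsection{The random reference}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: noise.} Let $\sigma=8w/\varepsilon$ and $\alpha(x)=\min(\delta(x)/\sigma,\pi/2)$. Treat the points $x\in X$ independently. With probability $\cos^2\alpha(x)$, erase $x$. Otherwise replace it by $x+\sigma g$, where $g$ is a standard planar Gaussian. Finally, discard the points outside $\mathbb H\setminus\Delta$. Let $P_X$ be the law of the resulting diagram $Z\in\DN$.

An erased point has $\delta(x)\le\pi\sigma/2$. Any other point is within $\sigma|g|$ of its surviving copy or of $\Delta$. Hence
\begin{equation}\label{eq:noise}
\E\,W_2(X,Z)^2\le3N\sigma^2 .
\end{equation}

\emph{Step 2: total variation.} Diagonal points are always erased, so padding does not change $P_X$. Before the discarding step, the laws produced by $x_j$ and $y_j$ have Hellinger affinity
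\[
\cos\alpha(x_j)\cos\alpha(y_j)+\sin\alpha(x_j)\sin\alpha(y_j)\,\ee^{-|x_j-y_j|^2/(8\sigma^2)}\ge1-\frac{5|x_j-y_j|^2}{8\sigma^2}.
\]
Affinities multiply under products, and an affinity $B$ bounds the total variation distance by $\sqrt{2(1-B)}$. Discarding points and forgetting their order cannot increase this distance. By~\eqref{eq:pad}, $\eta:=\mathrm{TV}(P_X,P_Y)\le2W_2(X,Y)/\sigma$.

\emph{Step 3: shared sampling.} Each $P_X$ has a density $f_X$ with respect to one $\sigma$-finite measure, the sum over $0\le n\le N$ of the Lebesgue measures on $n$-point diagrams. As the seed, take a Poisson process of triples $(Z,h,t)$ whose intensity is this measure times Lebesgue measure on $(0,\infty)^2$. Let $Z_X$ be the diagram of the triple with least $t$ among those with $h<f_X(Z)$. Then $Z_X$ has law $P_X$. The first triple below $\max(f_X,f_Y)$ is below $\min(f_X,f_Y)$ with probability $(1-\eta)/(1+\eta)$. Thus $\Pr[Z_X\ne Z_Y]\le2\eta$.

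Define $T_X=T_X^{Z_X}$. These maps share one index space. If $W_2(X,Y)\le w$, then $Z_X=Z_Y$ except with probability $\varepsilon/2$. By~\eqref{eq:noise} and Markov's inequality, $W_2(X,Z_X)+W_2(Y,Z_Y)\le\sigma\sqrt{24N/\varepsilon}$ except with probability $\varepsilon/2$. When both events hold, Theorem~\ref{thm:main} gives $W_T(X,Y)^2\le C\varepsilon^{-3/2}\sqrt N\log N\cdot w^2$.
\end{proof}

\subsection{Lower bounds}

\paragraph{Rotating pairs.} We use many copies of a rotating pair of points, a standard obstruction to the stability of transport maps (see~\cite{MDC}). Fix $r>0$ and centres $p_1,\dots,p_k\in\mathbb H$ at distance at least $4r$ from each other and from $\Delta$. Put $n(t)=r(\cos\pi t,\sin\pi t)$ and
\[
X(x)=\{p_i\pm n(x_i):1\le i\le k\},\qquad x\in\R^k .
\]
This diagram depends only on $x$ modulo $\Z^k$, and
\begin{equation}\label{eq:rot}
W_2(X(x),X(y))^2\le2\pi^2r^2|x-y|^2 .
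\end{equation}
If $|x_i-y_i|\le1/2$, then $|n(x_i)+n(y_i)|\ge\sqrt2\,r$. For such $i$, either sign $\epsilon$ and any $y'\in X(y)\cup\Delta$, it follows that
\begin{equation}\label{eq:track}
c_\Delta\bigl(p_i+\epsilon\,n(x_i),\,y'\bigr)<r^2\quad\Longrightarrow\quad y'=p_i+\epsilon\,n(y_i).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
Take $k=1$ and $X_j=X(j/A)$, so that $X_A=X_0$. Members at cyclic distance $l\le A/2$ have $W_2=2\sqrt2\,r\sin(\pi l/(2A))$. The aspect ratio is therefore at most $A$.

The indices $\omega$ with $T_{X_0}(\omega)\notin\Delta$ have measure $2$. Each of them has $c_\Delta(T_{X_j}(\omega),T_{X_{j+1}}(\omega))\ge r^2$ for some $0\le j<A$. Otherwise~\eqref{eq:track} would make $T_{X_A}(\omega)$ the point opposite to $T_{X_0}(\omega)$. So some $j$ has $W_T(X_j,X_{j+1})^2\ge2r^2/A$, whereas~\eqref{eq:rot} gives $W_2(X_j,X_{j+1})^2\le2\pi^2r^2/A^2$.
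\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Take $k=\lfloor N/2\rfloor$ and $r=w\sqrt{k/2}/\pi$. Choose the $x_i$ independently and uniformly in $\{0,1/k,\dots,2-1/k\}$, and put $y_i=x_i+1/k$. Then $W_2(X(x),X(y))\le w$ by~\eqref{eq:rot}.

Fix the order. The truth value of $p_i+n(t)\prec p_i-n(t)$ is reversed by $t\mapsto t+1$. It therefore differs at $x_i$ and $y_i$ with probability at least $1/k$, independently over $i$. With probability at least $1-1/\ee>1/2$, it differs for some $i$. In that case~\eqref{eq:track} shows that every monotone matching costs at least $r$. Averaging over the order, some fixed pair has cost at least $r$ with probability greater than $1/2$. Hence $Dw\ge r$.
\end{proof}

A general linearization may coordinate its choices across the $k$ pairs. The next lemma limits the benefit of doing so. Write $\mathbf e_1,\dots,\mathbf e_k$ for the standard basis. Call a measurable map $\chi:\R^k\to\{\pm1\}^k$ \emph{twisted} if, for every $i$, translation by $\mathbf e_i$ reverses $\chi_i$ and preserves the other coordinates.

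\begin{lemma}[Disagreements of a twisted map]\label{lem:twist}
Let $\chi$ be twisted and $0<\sigma\le1/2$. Let $z$ be uniform in $[0,2)^k$ and let $g,g'$ be standard Gaussian vectors, all independent. Put $x=z+\sigma g$, $y=z+\sigma g'$ and $M=\#\{i:\chi_i(x)\ne\chi_i(y)\}$. Then
\[
\Pr[M\le\sigma k/200]\le\ee^{-\sigma^2k/200}.
\]
\end{lemma}

\begin{proof}
Integrals in $z$ are averages over $[0,2)^k$. For $J\subset\{1,\dots,k\}$, let $E_J$ be the event that $\chi(x)$ and $\chi(y)$ agree on $J$. For $a\in\{\pm1\}^J$, define the smooth function $f_a(z)=\Pr_g[\chi(z+\sigma g)|_J=a]$. Each $f_a$ is either positive everywhere or identically zero, and we omit those that vanish. Then
\[
\sum_af_a=1,\qquad P_J:=\Pr[E_J]=\sum_a\int f_a^2 .
\]

\emph{Step 1: one coordinate.} Fix $i\notin J$. Split $f_a=f_a^++f_a^-$ according to the sign of $\chi_i(z+\sigma g)$, and put $G_a=f_a^+f_a^-$. Then
\[
\Pr[E_J,\ \chi_i(x)\ne\chi_i(y)]=2\sum_a\int G_a .
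\]
Translation by $\mathbf e_i$ exchanges $f_a^+$ and $f_a^-$. On each line parallel to $\mathbf e_i$, the functions $f_a$ and $G_a$ thus have period $1$, and there is a point $z_0$ where $f_a^+=f_a^-=f_a/2$.

The density $\gamma$ of $\sigma g$ satisfies $\gamma(u+t\mathbf e_i)\gamma(u-t\mathbf e_i)=\ee^{-t^2/\sigma^2}\gamma(u)^2$. By Cauchy--Schwarz, the convolution $F$ of $\gamma$ with any indicator satisfies $F(z_0+t\mathbf e_i)F(z_0-t\mathbf e_i)\ge\ee^{-t^2/\sigma^2}F(z_0)^2$. Apply this to $f_a^+$ and $f_a^-$, and use the inequality between the arithmetic and geometric means:
\[
G_a(z_0+t\mathbf e_i)+G_a(z_0-t\mathbf e_i)\ge2\ee^{-t^2/\sigma^2}G_a(z_0)=\tfrac12\ee^{-t^2/\sigma^2}f_a(z_0)^2 .
\]
Integrating over $0\le t\le\sigma\le1/2$ shows that the mean of $2G_a$ on the line is at least $(\sigma/\ee)f_a(z_0)^2$. Moreover, $f_a(z_0)^2$ is at least the mean of $f_a^2-|\partial_i(f_a^2)|$ on the line. Average over the lines, and sum over $a$ and over $i\notin J$. This gives
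\begin{equation}\label{eq:step1}
\E[M\one_{E_J}]\ge\frac\sigma\ee\Bigl((k-|J|)P_J-2\sqrt k\sum_a\int f_a|\nabla f_a|\Bigr).
\end{equation}

\emph{Step 2: the gradient.} Fix $z$ and a unit vector $u$, and let $B$ be the event defining $f_a(z)$. Then $\sigma\partial_uf_a/f_a=\E[\langle g,u\rangle\mid B]$. By Jensen's inequality, $\exp(t\,\E[\langle g,u\rangle\mid B])\le\ee^{t^2/2}/f_a$ for all $t$. Optimizing $t$ and $u$ gives $\sigma|\nabla f_a|\le f_a\sqrt{2\log(1/f_a)}$.

Under the probability weights $f_a^2/P_J$ on the pairs $(a,z)$, the mean of $1/f_a$ is $1/P_J$. Since $\sqrt{\log t}$ is concave on $[1,\infty)$, \eqref{eq:step1} implies
\begin{equation}\label{eq:step2}
\ee\cdot\E[M\one_{E_J}]\ge\sigma(k-|J|)P_J-2\sqrt{2k}\,P_J\sqrt{\log(1/P_J)} .
\end{equation}

\emph{Step 3: a random set of coordinates.} Let $K(\lambda)=-\log\E\,\ee^{-\lambda M}$ for $\lambda\ge0$. Include each coordinate in $J$ independently with probability $1-\ee^{-\lambda}$. Given $x,y$, the event $E_J$ has probability $\ee^{-\lambda M}$. Given $x,y$ and $E_J$, the mean of $k-|J|$ is at least $\ee^{-\lambda}k$. Average~\eqref{eq:step2} over $J$, use the concavity of $t\sqrt{\log(1/t)}$ on $(0,1]$, and divide by $\E_JP_J=\ee^{-K(\lambda)}$. We obtain
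\[
\ee\cdot K'(\lambda)\ge\ee^{-\lambda}\sigma k-2\sqrt{2kK(\lambda)} .
\]
The function $K$ is nondecreasing and $K(0)=0$. Suppose that $K(\sigma)\le\sigma^2k/100$. Then on $[0,\sigma]$ we have $K'\ge\ee^{-1}(\ee^{-1/2}-\sqrt2/5)\,\sigma k>\sigma k/10$, which contradicts the supposition. Hence $\E\,\ee^{-\sigma M}\le\ee^{-\sigma^2k/100}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w$ be the scale, $k=\lfloor N/2\rfloor$ and $K_0=200\log(8/q)$. By~\eqref{eq:dom}, $D\ge1$, so we may assume $k\ge4K_0$. Put $\sigma^2=K_0/k$, and choose $r$ with $w^2=80r^2K_0$.

\emph{Step 1: a twisted map.} Fix the seed. Let $\Omega_i(x)$ be the set of indices that $T_{X(x)}$ sends to $p_i\pm n(x_i)$. It has measure $2$. Draw an independent Poisson process on $\Omega\times(0,\infty)$ with intensity $\mu\otimes dt$, and order its points by their second coordinate. Let $\omega_i(x)$ be its first index in $\Omega_i(x)$, and define the sign $\chi_i(x)$ by
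\[
T_{X(x)}(\omega_i(x))=p_i+\chi_i(x)\,n(x_i).
\]
The left side is $\Z^k$-periodic in $x$ and $n(t+1)=-n(t)$, so $\chi$ is twisted.

\emph{Step 2: small cost gives few disagreements.} Fix also $x,y$, and let $B=\{c_\Delta(T_{X(x)},T_{X(y)})\ge r^2\}$. Suppose that $|x_i-y_i|\le1/2$. The first Poisson index in $\Omega_i(x)\cup\Omega_i(y)$ is uniformly distributed on this union. If it is outside $B$, then~\eqref{eq:track} shows that it lies in both sets and that $\chi_i(x)=\chi_i(y)$. So coordinate $i$ disagrees with probability at most $\frac12\mu(B\cap(\Omega_i(x)\cup\Omega_i(y)))$.

Each index lies in at most two of these unions, and at most $4|x-y|^2$ coordinates have $|x_i-y_i|>1/2$. Averaging over the Poisson process only, we get
\[
\E M\le\mu(B)+4|x-y|^2\le r^{-2}\,W_T(X(x),X(y))^2+4|x-y|^2 .
\]

\emph{Step 3: conclusion.} Draw $x,y$ as in Lemma~\ref{lem:twist}. Since $\E|x-y|^2=2K_0$, we have $|x-y|^2\le4K_0$ with probability at least $1/2$. In that case~\eqref{eq:rot} gives $W_2(X(x),X(y))\le w$, so $W_T\le Dw$ with probability at least $q$ over the seed. By Step~2 and Markov's inequality,
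\[
\Pr\bigl[M\le2(80D^2K_0+16K_0)\bigr]\ge q/4 .
\]
On the other hand, Lemma~\ref{lem:twist} applies for each fixed seed and Poisson process, and it gives $\Pr[M\le\sigma k/200]\le q/8$. Therefore $192D^2K_0\ge\sigma k/200=\sqrt{kK_0}/200$, that is, $D^4\ge ck/K_0$.
\end{proof}

\subsection{Near-neighbour search}

\begin{proof}[Proof of Theorem~\ref{thm:ann}]
\emph{Construction.} We build a random tree. Each node holds a nonempty subcollection $P$ of the data, and the root holds all of it. Let $R$ be the least radius of a closed $W_2$-ball that is centred in $P$ and contains at least half of $P$. Let $Z$ be its centre.
\begin{itemize}
\item If $R\le Dw/2$, a query $Q$ returns $Z$ when $W_2(Q,Z)\le Dw$. Otherwise it moves to the only child, which holds the members of $P$ outside the ball.
\item If $R>Dw/2$, draw independently a seed $\xi$, a radius $R'$ uniform in $[R,2R]$, and a Poisson process of intensity $R^{-2}$ on $\mathcal S\times(0,\infty)^2$. A diagram $X$ has the key \textsf{out} if $W_2(X,Z)>R'$. Otherwise its key is the set of Poisson points $(s,t,u)$ with $u<H^\xi_X(s,t)$, computed with reference $Z$. The children are the classes of $P$ with equal keys, and a query follows its own key.
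\end{itemize}
A query stops if the required child does not exist. Every returned diagram is within $Dw$ of $Q$. Given $\xi$ and $R'$, two diagrams whose keys are not \textsf{out} have equal keys with probability
\begin{equation}\label{eq:collide}
\exp\bigl(-\|H_X^\xi-H_Y^\xi\|_1/R^2\bigr).
\end{equation}

\emph{Depth.} Fix $X\in P$. Let $n=|P|$, and let $n'$ be the size of the child containing $X$, with $n'=0$ if there is none. We claim that
\[
\E[n'/n]\le1-\gamma,\qquad\gamma=\tfrac12\bigl(1-\ee^{-1/128}\bigr).
\]
At a node of the first kind, or when $X$ has the key \textsf{out}, we have $n'\le n/2$. In the remaining case, the minimality of $R$ shows that more than half of $P$ is at distance at least $R$ from $X$. By~\eqref{eq:collide} and the last assertion of Theorem~\ref{thm:main}, each such diagram shares the key of $X$ with probability at most $\ee^{-1/128}$. This proves the claim. Hence the tree reaches depth $t$ with probability at most $m^2(1-\gamma)^t$, and its expected depth is $O(\log m)$.

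\emph{Success.} Let $X$ be a stored diagram with $W_2(Q,X)\le w$, and suppose that $Q$ has reached a node containing $X$. At a node of the first kind, the query either returns or follows $X$, because $Dw/2+w\le Dw$.

At a node of the second kind, exactly one of $Q,X$ has the key \textsf{out} with probability at most $w/R$. If neither does, both are within $2R$ of $Z$. By~\eqref{eq:collide} and Theorem~\ref{thm:main}, their keys therefore differ with total probability at most
\[
\frac wR+\frac{C\log N\cdot4wR}{R^2}\le\frac{\beta\gamma}2 ,
\]
provided that the constant in $D$ is large enough.

Follow the query, and define a variable equal to $n^{-\beta}$ while it is in a node of size $n$ containing $X$. Freeze the variable at $1$ if the query returns, and at $0$ if it is first separated from $X$. The variable does not decrease at nodes of the first kind. At the other nodes, $(n'/n)^{-\beta}\ge1+\beta(1-n'/n)$, and this lower bound is at most $2$. So
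\[
\E\bigl[\one[\text{equal keys}]\,(n'/n)^{-\beta}\bigr]\ge1+\beta\gamma-2\cdot\tfrac{\beta\gamma}2=1 .
\]
The variable is thus a bounded submartingale, and it almost surely ends at $0$ or $1$. One tree therefore succeeds with probability at least $m^{-\beta}$. With $\lceil3m^\beta\rceil$ independent trees, the success probability is at least $1-\ee^{-3}>0.9$.

\emph{Cost.} A diagram uses at most $2N$ sites. If it is within $2R$ of $Z$, Lemma~\ref{lem:support} and~\eqref{eq:size} show that only Poisson points with $t\le2304R^2$ and $u\le N$ can enter its key. There are $O(N)$ such points per site in expectation. They are generated when the site is first used and kept in a dictionary. Comparing a random $t$ with a code needs $O(1)$ levels of the SK subdivision in expectation, because level $L$ locates $\iota$ within $2^{-L}$. Thus a key costs one evaluation of $W_2$, one solution of~\eqref{eq:qp} and an expected $N^{O(1)}$ further operations. In each tree, every stored diagram and every query passes through $O(\log m)$ nodes in expectation. The stated bounds follow.
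\end{proof}

\end{document}
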